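\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}

\begin{document}

\begin{center}
{\Large\bf Aggregated kernel based tests for signal detection\\[3pt] when each observation has its own unknown variance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.} We test whether a regression function is zero from one random design sample in which every observation has its own unobserved variance. The law of the variances is unknown, may vary with the design point, and need not have any moment. We first build single kernel tests of non-asymptotic level $\alpha$ whose power is governed by a smoothed Fisher information. We then aggregate tests based on partitions and give an explicit separation radius for every law of the variances. For every such law, a lower bound shows that this radius is optimal, up to constants and an iterated logarithm. For a constant variance we obtain the optimal adaptive rate without an auxiliary sample. For unequal variances we obtain new minimax exponents over Besov bodies.

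\section{Introduction}

Let $(X_i,Y_i)_{1\le i\le n}$ be observations of the form
\begin{equation}\label{model}
Y_i=f(X_i)+\sigma_i\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with $n\ge4$ even. The pairs $(X_i,\sigma_i)$ are i.i.d.\ in $E\times[0,\infty)$, the $X_i$ have law $\nu$, and the $\sigma_i$ are not observed. The $\epsilon_i$ are i.i.d.\ standard Gaussian and independent of these pairs. The function $f$ lies in $\mathbb L^2(E,d\nu)$, whose norm is $\|\cdot\|$. Our problem is to test
\[
(H_0):\ f=0\qquad\text{against}\qquad (H_1):\ f\neq0 .
\]
The model contains Student, Cauchy and Laplace errors, as well as samples in which only a small, unidentified fraction of the measurements is accurate.

Our starting point is \citet{bui}, who adapts the aggregated kernel tests of \citet{flr} to a constant unknown $\sigma$, estimated from a second sample on a regular grid. The main results there (Theorems 2.2 and 4.1) give power $1-\beta$ when, for some kernel $K$ of the collection, with weight $w$,
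\begin{equation}\label{old}
\|f\|^2\ge\|f-K[f]\|^2+C\,\frac{\sigma^2+\|f\|_\infty^2}{n}\Big(\frac1\beta+\big(\ln(2/\alpha)+w\big)\sqrt{C_K/\beta}\Big).
\end{equation}
Here $K[f]=\int K(\cdot,y)f(y)d\nu(y)$, $C_K=\iint K^2d\nu\,d\nu$, and we take $n\ge32\ln(2/(\alpha\beta))$. For regularity $\delta$ this yields the rate $(\ln\ln n/n)^{4\delta/(4\delta+1)}$. The optimal adaptive rate, found in white noise by \citet{spok}, is $(\sqrt{\ln\ln n}/n)^{4\delta/(4\delta+1)}$. \citet{hs} and \citet{gl} reach it for heteroscedastic errors, with an asymptotic level and under moment conditions. The recent kernel test of \citet{slz} likewise assumes bounded fourth moments and variances bounded away from zero. An exact level under symmetric errors is obtained with random signs by \citet{dr} and \citet{rohde}; the latter studies sup-norm separation for a fixed error law of finite Fisher information. Arbitrary unknown variances have been studied for the estimation of a mean \citep{ly,cv,hss} and of a linear regression \citep{cs}, with rates that are optimal up to logarithms. To our knowledge, none of the earlier work determines how the separation radius of a nonparametric test depends on the law of the variances.

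We determine this dependence. Let $I(t)$ be the Fisher information of the noise after an independent $\mathcal N(0,t^2)$ variable has been added to it. Theorem \ref{single} replaces the factor $\sigma^2+\|f\|_\infty^2$ in \eqref{old} by $1/I(\|f\|_\infty)$ and removes the second sample. This is not yet optimal. Our main result, Theorem \ref{main}, gives one test that knows nothing about the variances and whose variance term, for a partition into $D$ cells, is
\[
\sup\Big\{\frac{kt^2}{D}\ :\ 1\le k\le D,\ \ t\le\|f\|_\infty,\ \ \frac{n\,t^2I(t)}{CD}\le\ln\Big(1+\frac{\sqrt{DL}}k\Big)+\frac Lk\Big\},
\]
where $L$ is $\ln(1/(\alpha\beta))+w$ plus an iterated logarithm. Theorem \ref{lower} gives a lower bound of the same form for every law of the variances, even for tests tailored to that law.

Several ingredients are borrowed. Estimating the score of the noise goes back to \citet{stone}, and smoothed Fisher information was used for finite sample location estimation by \citet{glpv} and \citet{glp}. The exponent $4/3$ in Corollary \ref{rates} corresponds to the estimation rate of \citet{ly} and \citet{cv}. Our product statistics combine the sparse likelihood ratio of \citet{ing} with the betting statistics for symmetry of \citet{rrlk}. The right hand side of the last constraint is the detection boundary for $k$-sparse Gaussian vectors \citep{baraud,cct,lgs}, and our lower bound uses the second moment method as \citet{baraud} does.

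Section \ref{s2} deals with a single kernel. Section \ref{s3} turns to projection kernels on a partition and contains the lower bound. The aggregated test and its rates are in Section \ref{s4}, and all proofs are in the Appendix.

\section{Single tests based on one kernel.}\label{s2}

\subsection{The information carried by the variances.}

For a probability $Q$ on $[0,\infty)$ and $u,t>0$, set
\[
p(u)=\int\Big(1+\frac{s^2}{u^2}\Big)^{-1/2}dQ(s),\qquad q(u)=\int\Big(1+\frac{s^2}{u^2}\Big)^{-3/2}dQ(s),
\]
\[
h(t)=\sum_{j\ge0}4^{-j}\,\frac{q(2^jt)^2}{p(2^jt)} .
\]
Let $G$ be the law of $\sigma\epsilon$ when $\sigma\sim Q$, and let $I(t)$ be the Fisher information for location of $G*\mathcal N(0,t^2)$. The function $I$ is nonincreasing. By the Cram\'er--Rao inequality $1/I(t)\le t^2+\int s^2dQ(s)$, with equality for a constant variance. We write $a\asymp b$ when $a/b$ lies between two positive constants.

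\begin{proposition}\label{info}
With absolute constants, for all $Q$, $t>0$ and $A\ge1$,
\[
h(t)\asymp t^2I(t),\qquad h(t)/A\le h(At)\le CA^2h(t),\qquad c\,q(t)^{4/3}\le h(t)\le4/3 .
\]
\end{proposition}

Let $p_x,q_x$ be the functions $p,q$ of the conditional law of $\sigma_1$ given $X_1=x$. Our power bounds use the following assumption, in which $Q$ and $\tau>1$ are arbitrary and unknown.

\begin{assumption}\label{ass}
For $\nu$-almost all $x$ and all $u>0$, $\ q(u)/\tau\le q_x(u)\le q(u)$.
\end{assumption}

We then say that the noise belongs to $\V(Q,\tau)$, and we put
\[
\kappa=\frac{1+\tau}2,\qquad \varrho=1-\frac1\kappa=\frac{\tau-1}{\tau+1}.
\]

\textit{Example 1.} If $\sigma_1$ is independent of $X_1$, the assumption holds with $Q$ its law and with any $\tau>1$. Then $\kappa$ is as close to $1$ as we wish.

\textit{Example 2.} It also holds if $\sigma_1=v(X_1)\sigma'$, where $\sigma'\sim Q$ is independent of $X_1$ and $v$ is any measurable function with values in $[1,\tau^{1/3}]$.

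\subsection{Construction of the test.}

Let $\omega_0(y)=e^{-y^2/2}$, $\omega_1(y)=y\,\omega_0(y)$ and $\omega_2(y)=\omega_1'(y)=(1-y^2)\omega_0(y)$. From the first half of the sample we compute
\[
\hat p(u)=\frac2n\sum_{i\le n/2}\omega_0(Y_i/u),\qquad \hat q(u)=\frac2n\sum_{i\le n/2}\omega_2(Y_i/u),\qquad \hat r(u)=\frac{\max(\hat q(u),0)}{\hat p(u)}\in[0,1].
\]
The estimated score at scale $t$ is the odd function
\[
\psi_t(y)=\sum_{j\ge0}2^{-j}\,\hat r(2^jt)\,\omega_1\Big(\frac y{2^jt}\Big),\qquad |\psi_t|\le2 .
\]
For a symmetric kernel $K$, we define
\[
T_{K,t}=\frac{4}{n(n-2)}\sum_{\substack{i,j>n/2\\ i\ne j}}K(X_i,X_j)\,\psi_t(Y_i)\,\psi_t(Y_j).
\]

All our statistics are calibrated in the same way. We multiply the $Y_i$, $i>n/2$, by independent uniform signs and keep everything else fixed. We reject $(H_0)$ when the observed statistic is strictly larger than the $(1-\alpha)$ quantile of the resulting distribution. Under $(H_0)$ this is the conditional distribution of the statistic given the design and the $|Y_i|$. The level is therefore at most $\alpha$ whenever the pairs $(X_i,Y_i)$ are independent and $Y_i$ is symmetric given $X_i$. We call $\Phi_{K,t,\alpha}$ the test obtained from $T_{K,t}$.

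\subsection{Probability of second kind error.}

In the next statement, $(X,Y)$ is an observation from the second half, and expectations are conditional on the first half.

\begin{proposition}\label{score}
Under Assumption \ref{ass}, there are $c,C>0$ depending only on $\tau$ with the following property. Let $\ell\ge1$, $t\ge2\sqrt\tau\|f\|$ and $nh(t)\ge C\ell$. With probability at least $1-7e^{-\ell}$, there is $\gamma\in[ch(t),Ch(t)]$ such that $f_t(x)=(t/\gamma)\,\E[\psi_t(Y)|X=x]$ satisfies, almost everywhere,
\[
|f_t|\le2|f|,\qquad |f_t-f|\le\varrho|f|+f^2/t,\qquad \E[\psi_t^2(Y)|X]\le Ch(t).
\]
\end{proposition}

\begin{thm}\label{single}
Let $\alpha,\beta\in(0,1)$ and let Assumption \ref{ass} hold. Suppose that $C_K<\infty$ and that $K[\cdot]$ is a nonnegative operator of norm at most $b$. There is $C=C(\tau,b)$ such that, for $t\ge C\|f\|_\infty$, we have $\PP_f(\Phi_{K,t,\alpha}=0)\le\beta$ provided that
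\begin{equation}\label{new}
\|f\|^2\ge\kappa\|f-K[f]\|^2+\frac C{nI(t)}\Big(\frac1\beta+\ln(2/\alpha)\sqrt{C_K/\beta}\Big).
\end{equation}
\end{thm}

\textit{Comments.} The theorem covers projection kernels, and Gaussian kernels when $\nu$ has a bounded density. For $t\asymp\|f\|_\infty$ we have $I(t)\asymp I(\|f\|_\infty)$, and for a constant variance $1/I(\|f\|_\infty)$ is exactly the factor $\sigma^2+\|f\|^2_\infty$ of \eqref{old}. Unlike that factor, it is finite for every $Q$.

\section{Projection kernels on a partition.}\label{s3}

\subsection{The statistics.}

Let $\A$ be a partition of $E$ into $D$ cells, and let $\Pi$ be the orthogonal projection onto the functions that are constant on each cell. Draw a Poisson variable $N$ of mean $n/4$, independent of the data and kept fixed during calibration. For $A\in\A$ and $0<\theta\le1/4$, set
\[
\Lambda_A(t,\theta)=\frac12\prod_i\big(1+\theta\psi_t(Y_i)\big)+\frac12\prod_i\big(1-\theta\psi_t(Y_i)\big),
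\]
where the products run over the $i$ with $X_i\in A$ and $n/2<i\le\min(n/2+N,n)$. For $0<\eta\le1/2$ we use the two statistics
\[
W_1=\prod_{A\in\A}\big(1-\eta+\eta\Lambda_A(t,\theta)\big),\qquad
W_2=\prod_{A\in\A}\Big(1-\eta+\eta\sum_{j\ge0}2^{-j-1}\Lambda_A(2^jt,\theta)\Big).
\]
The term of order $\theta^2$ in $W_1$ is a kernel statistic with $K(x,y)=\sum_A\mathbf 1_A(x)\mathbf 1_A(y)$. The higher order terms detect signals carried by few cells. Both statistics are positive and have mean one under random signs, so their critical values at level $\alpha$ are at most $1/\alpha$.

\subsection{The separation radius and a lower bound.}

For $L\ge1$, $B\in(0,\infty]$ and $k>0$, put
\[
H=\sqrt{DL},\qquad \Delta(k)=\ln\Big(1+\frac Hk\Big)+\frac Lk .
\]
We call a pair $(k,t)$ \emph{admissible for $n$} if $k\in\{1,\dots,D\}$, $0<t\le B$ and $nh(t)\le D\Delta(k)$. It stands for a signal of height $t$ on $k$ cells. With $\sup\emptyset=0$, we define
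\[
\rho^2(n,D,L,B)=\sup\big\{kt^2/D:\ (k,t)\text{ is admissible for }n\big\}.
\]
Since $k\Delta(k)\le H+L$, Proposition \ref{info} gives, for finite $B$,
\begin{equation}\label{crude}
\rho^2(n,D,L,B)\le C\,\frac{\sqrt{DL}+L}{nI(B)} .
\end{equation}

\begin{thm}\label{lower}
Let $\nu$ be uniform on $[0,1]$ and let $\A$ consist of $D$ equal intervals. Let $\alpha\le1/20$, $B<\infty$ and $\tau>1$. There is $C=C(\tau)$ such that the following holds for every $Q$ with $\rho_*=\rho(Cn,D,\ln(1/\alpha),B)>0$. Let $\Phi$ be any test that has level $\alpha$ whenever the $Y_i$ are i.i.d., symmetric and independent of the design. Then there are a noise in $\V(Q,\tau)$ and a function $f$ such that
\[
\|f\|_\infty\le B,\qquad\|f\|^2\ge\kappa\|f-\Pi f\|^2+\rho_*^2/C,\qquad \PP_f(\Phi=0)>1/2 .
\]
If $nh(B)\ge D$, it is enough that $\Phi$ has level $\alpha$ for the noises in $\V(Q,\tau)$.
\end{thm}

\section{Aggregated tests based on a collection of partitions.}\label{s4}

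\subsection{The aggregated procedure.}

Let $\{\A_m,\ m\in\mathcal M\}$ be a countable collection of partitions, with cardinalities $D_m$, projections $\Pi_m$ and weights such that $\sum_me^{-w_m}\le1$. For all $m\in\mathcal M$ and all integers $i\in\mathbb Z$, $j\ge2$, $l\ge1$, we form $W_1$ and $W_2$ on $\A_m$ with $(t,\theta,\eta)=(2^i,2^{-j},2^{-l})$. Each of them is calibrated at level
\[
\frac{\alpha e^{-w_m}}{5(1+|i|)^2j^2l^2}.
\]
The test $\Phi_\alpha$ rejects $(H_0)$ if one of these tests does.

\begin{thm}\label{main}
Let $\alpha,\beta\in(0,1)$. The test $\Phi_\alpha$ has level $\alpha$ whenever the pairs $(X_i,Y_i)$ are independent and $Y_i$ is symmetric given $X_i$.

Let Assumption \ref{ass} hold, and suppose that $1/b\le D_m\nu(A)\le b$ for all $m$ and $A\in\A_m$. For $f\ne0$ with $\|f\|_\infty\le B\le\infty$, put
\[
\bar n_m=\max\big(16,n,D_m,\|f\|,1/\|f\|\big),\qquad L_m=\ln\frac1{\alpha\beta}+w_m+\ln\ln\bar n_m .
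\]
There is $C_0=C_0(\tau,b)$ such that $\PP_f(\Phi_\alpha=0)\le\beta$ provided that
\begin{equation}\label{oracle}
\|f\|^2>\inf_{m\in\mathcal M}\max\Big\{\kappa\|f-\Pi_mf\|^2,\ \rho^2\big(n/C_0,D_m,L_m,B\big)\Big\}.
\end{equation}
\end{thm}

\textit{Comments.}
\begin{enumerate}
\item The test does not depend on $Q,\tau,b,B$ or $\beta$. The constants do not depend on $Q$, which may change with $n$. No relation between $n$ and $D_m$ is required.
\item For $\alpha\le\beta\le1/2$, Theorems \ref{lower} and \ref{main} differ only by constant factors in the sample size and in the radius, and by the term $w_m+\ln\ln\bar n_m$ in $L_m$. We do not claim that this last term is needed for every $Q$.
\item For a constant variance, \eqref{crude} bounds the variance term by $C(\sigma^2+B^2)(\sqrt{D_mL_m}+L_m)/n$. Compared with \eqref{old}, the factor of $\sqrt{D_m}$ now has $\ln(1/\alpha)$ and $w_m$ under a square root, and $1/\beta$ has become $\ln(1/\beta)$. If $n\ge CD_m(L_m+\ln D_m)$, all admissible pairs have $t\le\sigma$, so $B^2$ can be deleted and $f$ may be unbounded.
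\end{enumerate}

\subsection{The aggregation of Haar kernels.}

Let $\nu$ be uniform on $[0,1]$ and $n\ge16$. For $J\ge0$, let $\A_J$ be the partition into $2^J$ equal intervals and let $w_J=2\ln(J+2)$. The Besov body $\mathcal B^\delta_{2,\infty}(R)$ consists of the functions whose Haar coefficients satisfy $a_0^2\le R^2$ and $\sum_ka_{j,k}^2\le R^22^{-2j\delta}$ for all $j\ge0$. In the next two statements the constants do not depend on $n$ or $\mu$, nor on $Q$ in case (i).

\begin{corollary}\label{rates}
Let Assumption \ref{ass} hold. Let $f$ belong to $\mathcal B^\delta_{2,\infty}(R)$ or to the ball of radius $R$ of the Sobolev space $H^\delta[0,1]$. Then $\PP_f(\Phi_\alpha=0)\le\beta$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\delta>0$, $\|f\|_\infty\le R'$, $Q([0,\sigma_0])\ge\mu$ for a fixed $\sigma_0>0$, $n\mu^{4/3}\ge\ln n$, and
\[
\|f\|^2\ge C\Big(\frac{\sqrt{\ln\ln n}}{n\mu^{4/3}}\Big)^{\frac{4\delta}{4\delta+1}} .
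\]
\item[(ii)] $\delta>1/4$, $Q([0,u])=u^a$ on $[0,1]$ with $a\in(0,3/2)\setminus\{1\}$, and, with $r=\max(a,2a-1)$,
\[
\|f\|^2\ge C\Big(\frac{(\ln\ln n)^{r/4}}{n}\Big)^{\frac{8\delta}{4+r(4\delta-1)}} .
\]
\end{enumerate}
\end{corollary}

\begin{proposition}\label{besov}
Let $\alpha\le1/20$. Consider case (i) for a suitable $Q$, or case (ii) with $a>1/2$, and let $\sigma_1\sim Q$ be independent of $X_1$. Let $v_n$ be the rate of Corollary \ref{rates} with $\ln\ln n$ replaced by $1$. For every test $\Phi$ of level $\alpha$ under all i.i.d.\ symmetric errors, there is $f\in\mathcal B_{2,\infty}^\delta(R)$ with $\|f\|_\infty\le R'$, $\|f\|^2\ge cv_n$ and $\PP_f(\Phi=0)>1/2$. In case (ii), the level is needed only under the error law $G$.
\end{proposition}

\textit{Comments.}
\begin{enumerate}
\item With $\mu=1$, case (i) contains the noise model of \citet{bui} and gives the rate of \citet{spok} for all $\delta>0$. If only a fraction $\mu$ of the variances is bounded, the effective sample size is $n\mu^{4/3}$.
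\item In case (ii) we have $r<2$, so the rate is polynomially faster than $n^{-4\delta/(4\delta+1)}$. The alternatives that determine it occupy about $\sqrt D$ of the $D$ cells. It cannot be obtained from \eqref{new} or \eqref{crude}.
\end{enumerate}

\appendix

\section{Proof of Proposition \ref{info}}

Let $\vartheta=(1+s^2/u^2)^{-1/2}$. A Gaussian integral for $l=0$, followed by differentiation in $a$, gives
\begin{equation}\label{gauss}
\E\,\omega_l\Big(\frac{a+s\epsilon}u\Big)=\vartheta^{l+1}\omega_l\Big(\frac{\vartheta a}u\Big),\qquad l=0,1,2 .
\end{equation}
For $u_j=2^jt$ we have $\sum_j|\omega_1(y/u_j)|\le C$, and also $|\omega_1(y)|\le C\omega_0(y/2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{square}
\Big(\sum_jc_j\,\omega_1(y/u_j)\Big)^2\le C\sum_jc_j^2\,\omega_0\big(y/(2u_j)\big).
\end{equation}
The definitions give $q\le p\le1$, $p(u)\le p(Au)\le Ap(u)$ and $q(u)\le q(Au)\le A^3q(u)$. Hence $h\le4/3$ and $h(At)\ge h(t)/A$.

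To compare $h$ and $I$, rescale so that $t=1$. Let $\sigma\sim Q$ and $S^2=1+\sigma^2$, and let $\phi_S$ be the $\mathcal N(0,S^2)$ density. Put $g(y)=\E\phi_S(y)$ and $d(y)=\E[S^{-2}\phi_S(y)]$. We claim that
\begin{equation}\label{key}
\int(1+y^2)\frac{d(y)^2}{g(y)}\,dy\le Ch(1).
\end{equation}
Let $u^2=1+y^2$, so that $S^2+y^2=u^2+\sigma^2$. We have $S^{-2i}\phi_S(y)\le C(S^2+y^2)^{-i-1/2}$ for $i=1,2$. Therefore
\[
d\le Cq(u)/u^3,\qquad d^2/g\le\E[S^{-4}\phi_S(y)]\le Cq(u)/u^5 .
\]
Separating the events $S\ge|y|$ and $S<|y|$, we also get
\[
p(u)/u=\E(S^2+y^2)^{-1/2}\le Cg(y)+2q(u)/u .
\]
If $p(u)\le4q(u)$, we use the bound on $d^2/g$. Otherwise $g(y)\ge cp(u)/u$, and we use the bound on $d$. In both cases $u^2d^2/g\le Cq(u)^2/(u^3p(u))$. The set $\{y:2^j\le u<2^{j+1}\}$ has length at most $2^{j+2}$, and summing over $j\ge0$ proves \eqref{key}. As $|g'(y)|=|y|d(y)$, we obtain $I(1)\le Ch(1)$.

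Conversely, let $\psi(y)=\sum_j2^{-j}\{q(2^j)/p(2^j)\}\omega_1(y/2^j)$. We have $1+S^2/4^j\le2(1+\sigma^2/4^j)$, so \eqref{gauss} and \eqref{square} give $\E\psi'(S\epsilon)\ge2^{-3/2}h(1)$ and $\E\psi^2(S\epsilon)\le Ch(1)$. Integration by parts and the Cauchy--Schwarz inequality yield $I(1)\ge(\E\psi')^2/\E\psi^2\ge ch(1)$.

The bound $h(At)\le CA^2h(t)$ follows because $I$ is nonincreasing. Finally $\sqrt{I(1)}\ge\int|g'|=2g(0)\ge cp(1)$, so $h^3\ge(q^2/p)^2\,cp^2=cq^4$. \qed

\medskip
We record a consequence for later use. If a probability $F$ has a density $F'\le M\phi_t$, then
\begin{equation}\label{chi}
\chi^2\big(G*F\,\|\,G*\mathcal N(0,t^2)\big)\le CM^2h(t).
\end{equation}
Indeed, take $t=1$. The density of $G*F$ at $y$ is $\E[\phi_S(y)\int(F'/\phi_1)\,d\mathcal N(yS^{-2},1-S^{-2})]$. The Gaussian law in this formula is within total variation distance $C(1+|y|)S^{-2}$ of $\mathcal N(0,1)$, under which $F'/\phi_1$ has mean one. The density thus differs from $g(y)$ by at most $CM(1+|y|)d(y)$, and \eqref{key} applies.

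\section{Proof of Proposition \ref{score}}

Since $p(u)=u\int_u^\infty q(s)s^{-2}ds$, Assumption \ref{ass} implies $p/\tau\le p_x\le p$. An index $j$ will denote evaluation at $u_j=2^jt$. We have $1-3y^2/2\le\omega_2(y)\le\omega_0(y)\le1$ and $u_j^2\ge4\tau\|f\|^2$. Thus \eqref{gauss} gives
\[
p_j/(2\tau)\le\E\hat p_j\le p_j,\qquad q_j/(2\tau)\le\E\hat q_j\le q_j .
\]
Let $e_j=(\ell+j)/n$. The functions $\omega_0,\omega_2$ are bounded by $1$, and their squares are bounded by $C\omega_0$. By Bernstein's inequality, outside an event of probability at most $4\sum_je^{-\ell-j}\le7e^{-\ell}$,
\[
|\hat p_j-\E\hat p_j|+|\hat q_j-\E\hat q_j|\le C(\sqrt{p_je_j}+e_j)\qquad\text{for all }j\ge0 .
\]
Fix a large $C'=C'(\tau)$. If $q_j^2/p_j\ge C'e_j$, this deviation is at most $q_j/(4\tau)$, so $\hat r_j\asymp q_j/p_j$. If not, then $\hat r_j^2p_j\le Ce_j$. This is clear when $p_j\le C'e_j$, and otherwise it follows from $\hat p_j\ge cp_j$ and $\hat q_j\le C\sqrt{p_je_j}$. Now $\sum_j4^{-j}e_j\le2\ell/n$, which is an arbitrarily small multiple of $h(t)$ by hypothesis. Consequently
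\[
\sum_j4^{-j}\hat r_j^2p_j\le Ch(t),\qquad \gamma_0:=\sum_j4^{-j}\hat r_jq_j\ge ch(t),
\]
and $\gamma_0\le Ch(t)$ by the Cauchy--Schwarz inequality.

By \eqref{gauss}, $\E[\omega_0(Y/(2u_j))|X]\le2p_j$. With \eqref{square}, this bounds $\E[\psi_t^2(Y)|X]$ as claimed. Again by \eqref{gauss}, $\E[\omega_1(Y/u_j)|X=x]$ is $f(x)/u_j$ times a number between $\tau^{-1}\omega_0(f(x)/t)q_j$ and $q_j$. Take $\gamma=\gamma_0(1+1/\tau)/2$. Then $f_t(x)$ is $f(x)$ times a number between $(1-\varrho)\omega_0(f(x)/t)$ and $1+\varrho$. We conclude with $\omega_0(y)\ge1-|y|$. \qed

\section{Proof of Theorem \ref{single}}

As $\|f\|\le t$, condition \eqref{new} makes $nh(t)$ at least a large multiple of $1/\beta$. We apply Proposition \ref{score} with $\ell=\ln(21/\beta)$ and fix a first half in its event, which has probability at least $1-\beta/3$.

For $t/\|f\|_\infty$ large enough, $\|f_t-f\|\le\varrho^{3/4}\|f\|$. Expanding the square gives $\langle f_t,f\rangle\ge(1-\varrho^{3/2})^{1/2}\|f_t\|\|f\|$. Since $\|f-K[f]\|^2\le(1-\varrho)\|f\|^2$,
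\[
\langle K[f_t],f\rangle=\langle f_t,f\rangle-\langle f_t,f-K[f]\rangle\ge c\|f\|^2 .
\]
So $T=(t/\gamma)^2T_{K,t}$ has mean $m=\langle K[f_t],f_t\rangle\ge\|K[f_t]\|^2/b\ge c\|f\|^2$.

Let $v=1/I(t)$ and $U_i=(t/\gamma)\psi_t(Y_i)$, so that $\E[U_i^2|X_i]\le Cv$. The variance formula for $U$-statistics gives
\[
\mathrm{Var}(T)\le C\big(v\|K[f_t]\|^2/n+v^2C_K/n^2\big)\le C\big(vm/n+v^2C_K/n^2\big).
\]
By Chebyshev's inequality, with probability at least $1-\beta/3$,
\[
T\ge m/2-(Cv/n)\big(1/\beta+\sqrt{C_K/\beta}\big).
\]
A Rademacher chaos $Z=\sum_{i\ne j}x_{ij}\varepsilon_i\varepsilon_j$ satisfies $\E\exp\{|Z|/(C\sqrt{\sum x_{ij}^2})\}\le2$ \citep[Corollary 3.2.6]{dg}. The critical value for $T$ is thus at most $Cn^{-2}\ln(2/\alpha)\{\sum_{i\ne j}K^2(X_i,X_j)U_i^2U_j^2\}^{1/2}$. By Markov's inequality, it is at most $(Cv/n)\ln(2/\alpha)\sqrt{C_K/\beta}$ with probability at least $1-\beta/3$. On these events, \eqref{new} forces rejection. \qed

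\section{Proof of Theorem \ref{lower}}

Let $L=\ln(1/\alpha)$. Let $P_0$ be a symmetric law on $\mathbb R$, $P_1$ another law, and $P_{-1}$ the reflection of $P_1$. For $\zeta\in\{-1,0,1\}^\A$, let $\PP_\zeta$ be the law of the sample when $Y$ has conditional law $P_{\zeta_A}$ at all points of $A$.

\begin{lemma}\label{second}
Let $\Phi$ be as in Theorem \ref{lower}, let $1\le k\le\lceil D/2\rceil$ be an integer, and suppose that $n\chi^2(P_1\|P_0)\le D\Delta(k)/480$. Then $\PP_\zeta(\Phi=1)<1/2$ for some $\zeta$ with at least $k$ nonzero entries. If $k\le H$, one may take exactly $k$ nonzero entries, and the level is needed only for $\zeta=0$.
\end{lemma}

\begin{proof}
Write $\chi^2=\chi^2(P_1\|P_0)$ and $\lambda=12n\chi^2/D$. Then either $\lambda\le L/(20k)$ or $\lambda\le\frac1{20}\ln(1+H/k)$. We choose a prior on $\zeta$ and a null law under which the likelihood ratio $Z$ of the mixture satisfies $\E Z^2\le e^{L/20}$. By the Cauchy--Schwarz inequality, the average power is then at most $\alpha^{19/40}<1/4$.

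If $k\le H$, let $\zeta$ be the indicator of a uniformly chosen set $\mathcal J$ of $k$ cells, and take $\zeta=0$ as the null. Let $\mathcal J'$ be an independent copy. Hypergeometric exponential moments are bounded by binomial ones \citep[Theorem 4]{hoef}, so
\[
\E Z^2=\E\big(1+\chi^2|\mathcal J\cap\mathcal J'|/D\big)^n\le\min\big\{e^{\lambda k},\ \exp\big(k^2(e^\lambda-1)/D\big)\big\}.
\]
In the first alternative for $\lambda$ we use the first bound. In the second, $e^\lambda-1\le H/(20k)$, and $kH\le DL$ concludes.

If $k>H$, then $L<H<D$, $\lambda\le H/(20k)$ and $k/D\le2/3$. Let the $\zeta_A$ be i.i.d.\ and symmetric, nonzero with probability $k/D$. As the null, let the $Y_i$ be independent of the design with the symmetric law $\bar P=\E P_{\zeta_A}\ge P_0/3$. In $\mathbb L^2(\bar P)$, the functions $e_z=dP_z/d\bar P-1$ satisfy $\E e_{\zeta_A}=0$ and $\|e_{\pm1}-e_0\|^2\le3\chi^2$. Hence $\|e_z\|^2\le12\chi^2$ and $\E\|e_{\zeta_A}\|^2\le3k\chi^2/D$. For an independent copy $\zeta'$, the variables $x_A=(n/D)\langle e_{\zeta_A},e_{\zeta'_A}\rangle$ are independent and centered, with $|x_A|\le\lambda\le1$ and $\E x_A^2\le(k\lambda/D)^2$. Thus
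\[
\E Z^2=\E\Big(1+\frac1n\sum_Ax_A\Big)^n\le\prod_A\E e^{x_A}\le e^{k^2\lambda^2/D}\le e^{L/20}.
\]
A binomial law with integer mean $k$ has median $k$ \citep{kb}. So at least $k$ entries are nonzero with probability at least $1/2$, and the lemma follows.
\end{proof}

Take $(k,t)$ admissible for $Cn$ with $kt^2/D\ge\rho_*^2/2$.

If $nh(B)\ge D$, we may assume that $k\le H$. Indeed, if $k>H$, then $\Delta(k)\le2H/k$. Put $k'=\lfloor H\rfloor$ and $t'=t\sqrt{k/k'}$. By Proposition \ref{info}, $nh(u)\le C'D/C$ for all $u\in[t,t']$, with $C'$ absolute. For $C>C'$ this forces $t'<B$. As $\Delta(k')\ge\ln2$, the pair $(k',t')$ is admissible for $Cn/(2C')$, and $k't'^2=kt^2$.

In all cases we now replace $k$ by $\lceil k/2\rceil$, which preserves admissibility. Fix $\varsigma<1$ with $\varsigma>\sqrt{\tau/(\tau+1)}$, let $F$ be uniform on $[\varsigma t,t]$, and set
\[
P_0=\tau^{-1}G+(1-\tau^{-1})\,G*\mathcal N(0,t^2),\qquad P_1=\tau^{-1}G+(1-\tau^{-1})\,G*F .
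\]
By \eqref{chi}, $\chi^2(P_1\|P_0)\le C(\tau)h(t)$. For $C$ large, Lemma \ref{second} applies and provides some $\zeta$.

It remains to approximate $\PP_\zeta$ within model \eqref{model}. On the cells with $\zeta_A=0$, let $f=0$; there, draw $\sigma$ from $Q$ and, independently with probability $1-1/\tau$, replace it by $\sqrt{\sigma^2+t^2}$. On the other cells let $\sigma\sim Q$. This noise is in $\V(Q,\tau)$, and so is the one for $\zeta=0$. Split each cell with $\zeta_A\ne0$ into $m$ equal pieces. On these pieces, give $\zeta_Af$ independent values of law $\tau^{-1}\delta_0+(1-\tau^{-1})F$.

Two design points fall in the same piece with probability at most $n^2/m$. So the law of the sample, averaged over $f$, tends to $\PP_\zeta$ in total variation as $m\to\infty$. Moreover
\[
\|f\|^2-\kappa\|f-\Pi f\|^2=\kappa\big(\|\Pi f\|^2-\varrho\|f\|^2\big).
\]
The first two moments $m_1,m_2$ of the values satisfy
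\[
m_1^2-\varrho m_2\ge(1-\tau^{-1})\{(1-\tau^{-1})\varsigma^2-\varrho\}t^2=2ct^2,\qquad c=c(\tau)>0 .
\]
By the law of large numbers, $\|f\|^2-\kappa\|f-\Pi f\|^2\ge ckt^2/D$ with probability tending to one. For large $m$, some realization of $f$ has this property and power less than $1/2$. \qed

\section{Proof of Theorem \ref{main}}

The individual levels sum to at most $\alpha$, which proves the first statement. For the second, fix an $m$ for which the inequality in \eqref{oracle} holds, and drop this index. The constants $c,C,c_1,C_1,\dots$ below depend only on $(\tau,b)$. We use two large parameters, chosen in this order: $M\ge64$, and then $C_0$.

\subsection*{Step 1. The cells that carry the signal.}

Let $a_A$ and $s_A^2$ be the $\nu$-averages of $f$ and $f^2$ on $A$, and let $k_A=D\|f\|^2/s_A^2\in(0,\infty]$. Then
\begin{equation}\label{count}
\sum_A1/k_A\le b,\qquad k_A\ge k_0:=\max(1/b,\ D\|f\|^2/B^2).
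\end{equation}
In particular, at most $bx$ cells have $k_A\le x$. Since $\|\Pi f\|^2\ge\varrho\|f\|^2$, the cells with $|a_A|\ge\varrho^{3/4}s_A$ carry at least a fraction $\varrho-\varrho^{3/2}$ of $\|f\|^2$. The cells with $k_A>C_1D$ contribute at most $1/C_1$ to $\sum1/k_A$. So, for a suitable $C_1\ge1$,
\begin{equation}\label{mass}
\sum_{A\in\Ss}1/k_A\ge c,\qquad\text{where }\Ss=\{A:\ |a_A|\ge\varrho^{3/4}s_A,\ k_A\le C_1D\}.
\end{equation}

For real $k\in[k_0,C_1D]$, let $t(k)$ be the smallest power of two that is at least $C_2\|f\|\sqrt{D/k}$, where $C_2=\max\{2\sqrt{\tau C_1},\,2/(\varrho^{3/4}-\varrho)\}$. Let $\lambda(k)=nh(t(k))/D$. We claim that
\begin{equation}\label{signal}
\lambda(k)\ge\Gamma\Delta(k),\qquad\text{with }\Gamma=cC_0 .
\end{equation}
Put $k'=\lceil\min(k,D)\rceil$ and $t'=\|f\|\sqrt{D/\min(k,D)}\le B$. Then $k't'^2/D\ge\|f\|^2>\rho^2$, so $(k',t')$ is not admissible for $n/C_0$. This means that $nh(t')>C_0D\Delta(k')$. Now $k'\le(1+b)k$ gives $\Delta(k')\ge\Delta(k)/(1+b)$, and $1\le t(k)/t'\le2C_2$ gives $h(t(k))\ge h(t')/(2C_2)$. This proves \eqref{signal}.

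\subsection*{Step 2. Reduction to a bound for each cell.}

By \eqref{signal}, $4n/3\ge nh(t(k))\ge\Gamma L/C_1$. Also $t(k)\ge2\sqrt\tau\|f\|$, and $t(k)$ takes at most $C\ln\bar n$ values. We apply Proposition \ref{score} to all of them, with $\ell$ a large constant multiple of $L$. Its conclusions hold simultaneously with probability at least $1-\beta/3$, and we fix such a first half.

Extend the second half to an infinite i.i.d.\ sequence and use its first $N$ terms. This changes the statistics only on the event $N>n/2$, of probability at most $e^{-n/11}\le\beta/3$. The observations in different cells now form independent Poisson processes.

Let $F_A$ be the logarithm of the expectation of the inverse of the factor indexed by $A$, in $W_1$ or $W_2$. The parameters $t,\theta,\eta$ chosen below are powers of two whose logarithms are at most $C\ln\bar n$ in absolute value. The critical value is thus at most $C\alpha^{-1}e^{w}(\ln\bar n)^6$. By Markov's inequality for $1/W_1$ or $1/W_2$, the statistic exceeds this bound with probability at least $1-\beta/3$ if
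\begin{equation}\label{goal}
\sum_AF_A\le-C_3L .
\end{equation}
It suffices to find one statistic that satisfies \eqref{goal}.

Set $z_A=\frac n4\theta\,\E[\psi_t(Y)\mathbf 1_A(X)]$ and $V_A=\frac n4\theta^2\,\E[\psi_t^2(Y)\mathbf 1_A(X)]$. For $t=t(k)$ and $\lambda=\lambda(k)$, Proposition \ref{score} gives
\begin{equation}\label{zv}
\begin{gathered}
V_A\le C\theta^2\lambda\quad\text{and}\quad|z_A|\le C\theta\lambda\sqrt{k/k_A}\quad\text{for all }A,\\
|z_A|\ge c\,\theta\lambda\sqrt{k/k_A}\quad\text{if }A\in\Ss\text{ and }k_A\ge k .
\end{gathered}
\end{equation}
For the last bound, note that the average of $f_t$ on $A$ has modulus at least $(\varrho^{3/4}-\varrho-s_A/t)s_A$, and that $s_A/t\le1/C_2$.

The Poisson exponential formula gives $\E\Lambda_A=\cosh z_A$ and $\E\Lambda_A^2=\frac12(e^{V_A}\cosh2z_A+e^{-V_A})$. Hence $\E(\Lambda_A-1)^2\le e^{V_A}\sinh^2z_A+\cosh V_A-1$. We shall use three bounds:
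\begin{align}
&F_A\le2\eta\qquad\text{for }W_1\text{ and }W_2,\label{ca}\\
&F_A\le-\eta z_A^2/4+\eta^2V_A^2e^{V_A}\qquad\text{for }W_1,\text{ if }8\eta e^{V_A+|z_A|}\le1,\label{cb}\\
&\E[1/\Lambda_A]\le2e^{-|z_A|+2V_A}.\label{cc}
\end{align}
The first holds because each factor is at least $1-\eta$. The other two use $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$. For \eqref{cb}, take $x=\eta(\Lambda_A-1)$ and note that $\sinh^2z\le2e^{|z|}(\cosh z-1)$ and $\cosh V-1\le V^2e^V/2$. For \eqref{cc}, keep in $\Lambda_A$ only the product whose sign is that of $z_A$, and apply the exponential formula to its inverse.

Now split $\Ss$ into
\[
\Ss_1=\{k_A>M\max(H,L)\},\qquad\Ss_2=\{ML<k_A\le MH\},\qquad\Ss_3=\{k_A\le ML\}.
\]
By \eqref{mass}, $\sum_{\Ss_i}1/k_A\ge c$ for at least one $i$. We treat the three possibilities in turn.

\subsection*{Step 3. Many low cells ($i=1$).}

Use $W_1$ with $k=\max(k_0,MH,ML)$ and $t=t(k)$. Let $\lambda=\lambda(k)$ and $\bar\lambda=\min(\lambda,1)$, and let $\theta$ be the largest power of two not exceeding $\bar\lambda/(4\lambda)$. By \eqref{zv},
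\[
V_A\le C\bar\lambda,\qquad z_A^2\le Ck/k_A,\qquad\sum_{\Ss_1}z_A^2\ge c_1\bar\lambda^2k .
\]
Call $A$ exceptional if $k_A<c_2k$, where $c_2=\min(1,c_1/(16b))$. If such a cell exists, then $k>k_0$, so $\Delta(k)\ge\ln(1+1/M)$ and $\bar\lambda=1$ for $\Gamma$ large. By \eqref{count} and \eqref{ca}, the exceptional cells thus contribute at most $c_1\eta\bar\lambda^2k/8$. The other cells include $\Ss_1$ and have $V_A+|z_A|\le C$, so \eqref{cb} applies to them when $\eta$ is below a small constant. Therefore
\[
\sum_AF_A\le\bar\lambda^2\big(-c_1\eta k/8+C\eta^2D\big).
\]
Let $\eta$ be the largest power of two not exceeding $c_3k/D$, with $c_3$ small; recall that $k\le C_1D$. The sum is then at most $-c(\bar\lambda k)^2/D$. We have $k\ge MH$, and $\lambda k\ge\Gamma k\ln(1+H/k)\ge\Gamma H\ln2$. Thus $\bar\lambda k\ge MH$ for $\Gamma$ large, and $\sum F_A\le-cM^2L$. This gives \eqref{goal} for $M$ large.

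\subsection*{Step 4. The intermediate range ($i=2$).}

Here $L<H<D$. Group the cells of $\Ss_2$ according to the interval $(2^jML,2^{j+1}ML]$ that contains $k_A$, and represent each nonempty group by its smallest value $k$ of $k_A$. The sum over the groups of $k/(MH)+ML/k$ is at most $6$. Hence some group $\mathcal G$ has $|\mathcal G|/k\ge c\{k/(MH)+ML/k\}$, that is,
\begin{equation}\label{group}
|\mathcal G|\ge cM\big(H/v^2+L\big),\qquad\text{where }v=MH/k\ge1 .
\end{equation}
Put $\xi=\ln(Mv^2)$. Use $W_1$ with $t=t(k)$, and with $\eta$ the largest power of two not exceeding $e^{-\xi}L/H$. As $M\le C_1D$ and $v\le\sqrt D$, we have $\eta\ge cD^{-3}$. By \eqref{zv}, there is a power of two $\theta\asymp\xi/\lambda(k)$ such that $|z_A|\ge4\xi$ on $\mathcal G$. By \eqref{signal},
\[
\frac{\lambda(k)}\xi\ge\Gamma\inf_{x\ge1}\frac{\ln(1+x/M)}{\ln(Mx^2)},
\]
and the infimum is positive. For $\Gamma$ large we thus have $\theta\le1/4$ and $V_A\le C\theta\xi\le\xi/4$ for all $A$.

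If $|z_A|\le\xi/4$, then $8\eta e^{V_A+|z_A|}\le8e^{-\xi/2}\le1$, and \eqref{cb} gives $F_A\le\eta^2e^{2V_A}\le L/D$. By \eqref{zv}, the remaining cells have $k_A\le Ck$, so there are at most $Ck$ of them. Their bounds \eqref{ca} add up to at most $C\eta k\le CL$.

The cells of $\mathcal G$ are among these remaining cells, and for them \eqref{ca} can be improved. By \eqref{cc}, $\PP(\Lambda_A\le e^{2\xi})\le2e^{-3\xi/2}\le1/2$. Since $1-\eta+\eta\Lambda_A\ge(1-\eta)(1+\eta\Lambda_A)$, we get
\[
F_A\le2\eta-\tfrac14\min(1,\eta e^{2\xi})\le2\eta-\tfrac18\min(1,Mv^2L/H).
\]
With \eqref{group}, this yields $\sum F_A\le(C-cM)L$, hence \eqref{goal} for $M$ large.

\subsection*{Step 5. Few high cells ($i=3$).}

Use $W_2$ with $t=\min_{\Ss_3}t(k_A)$, and with $\eta$ the largest power of two not exceeding $\min(1/2,L/D)$. For $A\in\Ss_3$ write $t(k_A)=2^{j_A}t$, so that $4^{j_A}\le4ML/k_A$. In the factor of $A$, keep only the term $j=j_A$. For a small constant $\theta$, \eqref{zv} with $k=k_A$ and \eqref{cc} give
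\[
F_A\le\ln(2^{j_A+2}/\eta)-c\lambda(k_A).
\]
We have $L/k_A\ge1/M$ and $\sqrt{D/L}\le MH/k_A$. The first term is therefore at most $\Delta(k_A)$ times a constant depending only on $M$. For $\Gamma$ large, \eqref{signal} gives $F_A\le-c\Gamma L/k_A$. Using \eqref{ca} for the other cells, we obtain $\sum F_A\le2L-c\Gamma L$. This proves \eqref{goal} and the theorem. \qed

\section{Proof of Corollary \ref{rates}}

We first check that $\kappa\|f-\Pi_Jf\|^2<\|f\|^2$ whenever $\|f\|\ge CD^{-\delta}$, where $D=2^J$. On the Besov body, $\|f-\Pi_Jf\|\le CD^{-\delta}$ by summing over the levels $j\ge J$. On the Sobolev ball with $\delta\le1$, the same bound is Poincar\'e's inequality. For $\delta>1$, Poincar\'e's inequality and interpolation give
\[
\|f-\Pi_Jf\|\le D^{-1}\|f\|_{H^1}\le CD^{-1}\|f\|^{1-1/\delta}R^{1/\delta},
\]
which again suffices. It remains to find $D$ with $\rho^2\le CD^{-2\delta}$ and $D^{-2\delta}$ of the announced order. Below, $D$, $\|f\|$ and $1/\|f\|$ are bounded by powers of $n$, so $L\asymp\ln\ln n$. We may assume that $n$ is large, since otherwise the statement is empty for $C$ large.

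(i) Take $B=\max(R',\sigma_0)$. Then $q(B)\ge2^{-3/2}\mu$, so $I(B)\ge c\mu^{4/3}$ by Proposition \ref{info}. Choose $D\asymp(n\mu^{4/3}/\sqrt{\ln\ln n})^{2/(4\delta+1)}$. Then $L\le CD$, and \eqref{crude} gives $\rho^2\le C\sqrt{DL}/(n\mu^{4/3})\le CD^{-2\delta}$.

(ii) For $u\le1$ we have $q(u)\asymp u^a$ and $p(u)\asymp u^{\min(a,1)}$. As $r<2$, it follows that $h(t)\asymp\min(t,1)^r$. Take $B=\infty$ and $D\asymp\{n^4/(\ln\ln n)^r\}^{1/(4+r(4\delta-1))}$. Because $\delta>1/4$, we have $D\Delta(1)/n\to0$. So admissible pairs satisfy $t\le1$ and $t^r\le CD\Delta(k)/n$. Since $\ln(1+x)^{2/r}\le Cx$ for $x>0$, we have $k\Delta(k)^{2/r}\le C(H+L^{2/r})\le CH$. Hence
\[
\rho^2\le C(D/n)^{2/r}\sqrt{L/D}\le CD^{-2\delta},
\]
as required. \qed

\section{Proof of Proposition \ref{besov}}

We apply Lemma \ref{second} with $P_0=G$ and $P_1=G*\delta_t$, that is, to $f=t\sum_A\zeta_A\mathbf 1_A$. For $D=2^J$, this function is in the Besov body if $\|f\|\le RD^{-\delta}$. Let $g$ now be the density of $G$.

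(i) Rescale so that $\sigma_0=1$. If $\mu\le1/2$, let $Q=\mu\delta_1+(1-\mu)\delta_S$ with $S=2\mu^{-2/3}$. Since $g\ge\phi_S/2$, we have for $t\le1$
\[
\chi^2(P_1\|P_0)\le4\mu^2\int\frac{(\phi_1(y-t)-\phi_1(y))^2}{\phi_S(y)}dy+4\big(e^{t^2/S^2}-1\big)\le Ct^2(\mu^2S+S^{-2})\le Ct^2\mu^{4/3}.
\]
If $\mu>1/2$, the final bound holds for $Q=\delta_1$. Take $D\asymp(n\mu^{4/3})^{2/(4\delta+1)}$, $k=\lceil D/2\rceil$ and $t=c_1D^{-\delta}$. Then $n\chi^2\le Cc_1^2\sqrt D$ and $D\Delta(k)\ge\sqrt D\ln2$. For $c_1$ small the lemma applies, and $t^2/2\le\|f\|^2\le t^2$.

(ii) Here $g(y)=a\int_0^1u^{a-1}\phi_u(y)du$. For $0<|y|\le2$, we have $g(y)\asymp|y|^{\min(a-1,0)}$ and $|g'(y)|\le C|y|^{a-2}$. Let $t\le1/2$, and split $\int(g(y-t)-g(y))^2/g(y)\,dy$ into three parts.

On $|y|\le2t$, we have $|g(y-t)-g(y)|\le C(|y|^{a-1}+|y-t|^{a-1})$. This part is at most $Ct^r$, because $a>1/2$. On $2t<|y|\le1$, the mean value theorem gives at most $Ct^2\int_{2t}^1y^{r-3}dy\le Ct^r$. Finally, $-g'(y)/(yg(y))$ is the conditional mean of $\sigma^{-2}$ given $\sigma\epsilon=y$, which decreases in $|y|$. So $|g'(y)|\le C|y|g(y)$ for $|y|\ge1/2$, and $|g(y-t)/g(y)-1|\le Cte^{C|y|}$ for $|y|>1$. As $g$ has Gaussian tails, the last part is at most $Ct^2$.

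Thus $\chi^2(P_1\|P_0)\le Ct^r$. Take $D\asymp n^{4/(4+r(4\delta-1))}$, $k=\lfloor\sqrt D\rfloor\le H$ and $t=c_1(D/n)^{1/r}$. Since $\Delta(k)\ge\ln2$, the lemma applies for $c_1$ small, with exactly $k$ nonzero entries. Then $\|f\|^2=kt^2/D\asymp c_1^2D^{-2\delta}$, which completes the proof. \qed

\end{document}
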